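# Iterated marginal imputation with many weak covariates: Minimax rates for the response mean under latent ignorability

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of a mean when responses are missing for reasons that depend on an unobserved variable, and $p\ge 2n$ covariates are conditionally independent, possibly very weak measurements of that variable. Let $\rho$ be the signal per covariate and $\lambda=\rho\sqrt{np}$. In the Gaussian factor model, principal components detect the latent variable only when $\lambda>1$. We show that the selection bias can be removed far below this threshold by repeatedly averaging $p$ univariate smoothers and then extrapolating. Suppose that moment conditions hold, that no single covariate dominates, and that the mean response involves $r$ latent directions with strength of order $\rho$. Then $2r$ rounds give an error of order $n^{-1/2}(1+1/\lambda)^{2r}$. This rate, capped at a constant, cannot be improved even in the Gaussian factor model. We also treat linear factor models with standard Gaussian noise, an unspecified response rate bounded away from zero, and up to $r_n$ factors, where $\log n\ll r_n=n^{o(1)}$. If the factor strengths among respondents are bounded and at least $\lambda_*\in(0,1]$, the minimax error is $n^{-(2/\pi)\arctan\sqrt{\lambda_*}+o(1)}$.

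**Keywords:** iterative model averaging; latent ignorability; minimax rate; missing response data; ultrahigh-dimensional covariates; weak factors

**Mathematics Subject Classification:** 62D10, 62C20, 62H25

## 1. Introduction

When respondents differ from nonrespondents, an analysis of the complete cases is biased. The standard remedy is to impute the missing responses from covariates that explain the difference [1]. Kernel imputation does this without a parametric model [2], and regression imputation remains an active subject [3]. With many covariates, however, nonparametric adjustment meets the curse of dimensionality [4].

Ding et al. [5] proposed a way around this difficulty. They smooth the observed responses against each covariate separately and average the $p$ resulting imputations. They then fit the completed data by iterated averaging of univariate regressions, following Lan et al. [6]. Their imputation is motivated by the assumption that every single covariate makes the missingness ignorable. In genomic data the opposite situation is natural. Selection depends on a latent trait, such as ancestry, about which each covariate says very little. This is a form of latent ignorability [7]. Can univariate smoothers remove the bias in that situation, and how weak may the covariates be?

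Earlier work on latent confounding mainly takes one of two routes. Proximal methods use a few strongly informative proxies [8]. Factor methods first recover the latent variable from many proxies and then adjust for it [9–11]. The second route has a known limit. In the Gaussian factor model with $p\asymp n$ and signal $\rho$ per covariate, the leading principal component is asymptotically uninformative when $\lambda=\rho\sqrt{np}<1$ [12–14], and the covariates alone admit no consistent test for the factor [15]. Some functionals can be estimated although their nuisance parameters cannot. Examples occur with many weak instruments [16], weak observed pricing factors [17], dense regression [18], and missing at random models with $p\asymp n$ [19]. We know of no result that determines how well latent selection bias can be removed below the factor threshold.

This paper gives such a result for the response mean. We move the iteration of [5] into the imputation step. Its rounds estimate the moments of order $1,2,\ldots$ of a signed measure whose total mass is the selection bias, and extrapolation to order zero recovers the bias. Under the conditions of Section 3, with $r$ latent directions of comparable strength, the minimax error is
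$$\min\{1,\ n^{-1/2}(1+1/\lambda)^{2r}\}.$$
Root-$n$ estimation is therefore possible for every fixed $\lambda>0$, and consistency is possible exactly when $\lambda\gg n^{-1/(4r)}$. In a linear factor model with Gaussian noise and a slowly growing number of factors, the threshold returns in a new form. The minimax exponent becomes $(2/\pi)\arctan\sqrt{\lambda_*}$, where $\lambda_*\le1$ is the lower bound on the factor strengths. It reaches $1/2$ exactly at the threshold.

Several ingredients have precedents. Estimating spectral moments by products over distinct observations, and combining them by a polynomial, is the method of Kong and Valiant [18]. Leaving out own terms is the jackknife idea of [16]. Our extrapolation is a constrained form of the Prony–Shanks transformation [20], and the memory term in Section 2.4 is an Onsager correction [21]. Duality and complex analysis were used to find minimax exponents in [22]. The lower bounds use a Gaussian approximation to the posterior of the factors, analogous to the high-temperature phase of the spherical spin glass [23].

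Section 2 describes the procedures, and Section 3 states their properties. Section 4 concludes, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Methodologies

### 2.1. Latent ignorability and marginal smoothing

Let $(U_i,X_i,y_i,\delta_i)$, $i=1,\ldots,n$, be independent copies of $(U,X,y,\delta)$, where $X=(x_1,\ldots,x_p)^\top$ and $\delta\in\{0,1\}$. We observe $(X_i,\delta_i,\delta_iy_i)$. The variables $x_1,\ldots,x_p,y,\delta$ are mutually independent given the unobserved $U$. Write $\pi_1=\Pr(\delta=1)$, and let $\mathbb E_1$ and $\mathrm{Cov}_1$ refer to the law given $\delta=1$. The target is
$$\mu=\mathbb Ey=\mathbb E_1y+\Delta,\qquad \Delta=\mathbb E\,m(U),\qquad m(U)=\mathbb E(y\mid U)-\mathbb E_1y .$$

Fix a positive semidefinite kernel $K(x,x')=\langle\phi(x),\phi(x')\rangle$, such as a Gaussian kernel with fixed bandwidth or the linear kernel $xx'$. The signal and noise in covariate $j$ are
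$$f_j(U)=\mathbb E\{\phi(x_j)\mid U\}-\mathbb E_1\phi(x_j),\qquad e_j=\phi(x_j)-\mathbb E\{\phi(x_j)\mid U\}.$$
Averaged marginal smoothing acts on functions of $U$ through the positive semidefinite operator
$$(Tg)(u)=\frac1p\sum_{j=1}^p\big\langle f_j(u),\ \mathbb E_1\{f_j(U)g(U)\}\big\rangle .$$
Define $M_t=\mathbb E(T^tm)(U)$ for $t\ge0$, so that $M_0=\Delta$. If $m=m_1+\cdots+m_r$ with $Tm_k=\rho_km_k$, then
$$M_t=\sum_{k=1}^rh_k\rho_k^t,\qquad h_k=\mathbb E\,m_k(U). \tag{2.1}$$

### 2.2. Iterated marginal imputation

Split the sample into folds $0,1,\ldots,t_0$ of nearly equal size. Let $\mathcal I_t$ be the set of respondents in fold $t$. In round $t=1,\ldots,t_0$, compute for every $j$ the univariate smoother
$$g_j^{(t)}(x)=\frac1{|\mathcal I_t|-1}\sum_{i\in\mathcal I_t}K(x,x_{ij})\big(z_{ij}^{(t)}-\bar z_j^{(t)}\big), \tag{2.2}$$
where the bar denotes the average over $\mathcal I_t$ and
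$$z_{ij}^{(1)}=y_i,\qquad z_{ij}^{(t)}=\frac1p\sum_{l\ne j}g_l^{(t-1)}(x_{il})\quad(t\ge2).$$
Omitting the term $l=j$ keeps the noise in $x_j$ out of the working response that is smoothed against $x_j$. Let $\hat M_t$ be the average of $p^{-1}\sum_jg_j^{(t)}(x_{ij})$ over all of fold 0, minus its average over $\mathcal I_0$.

**Remark 2.1.** The first round is a density-weighted version of the averaged imputation in [5]. It estimates $M_1=\sum_kh_k\rho_k$, whereas the bias is $\sum_kh_k$. With weak covariates, one round corrects almost nothing.

### 2.3. Extrapolation to order zero

Let $\rho$ be a lower bound for the $\rho_k$ in (2.1), and put $\bar\rho=\rho+(np)^{-1/2}$.

> **Algorithm 1: Iterated marginal imputation with extrapolation**
>
> 1. Run $t_0=2r$ rounds of (2.2) and compute $\hat M_1,\ldots,\hat M_{2r}$.
> 2. Choose $\hat h_k\in\mathbb R$ and $\hat\rho_k\ge\rho$, $k=1,\ldots,r$, for which the discrepancy
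> $$\max_{1\le t\le2r}\ \bar\rho^{\,-t}\Big|\sum_{k=1}^r\hat h_k\hat\rho_k^t-\hat M_t\Big|$$
> is within $n^{-1/2}$ of its infimum.
> 3. Return $\hat\mu=\bar y_1+\sum_k\hat h_k$, where $\bar y_1$ is the mean of the observed responses.

If some fold has fewer than two respondents, set $\hat\mu=0$. The rounds need $O(n^2p)$ kernel evaluations, and Step 2 has only $2r$ unknowns. Neither $U$ nor the selection probability is estimated.

### 2.4. A recursion without sample splitting

When the number of factors grows, so must the number of rounds, and splitting becomes wasteful. For the linear kernel and unit noise variance, we instead reuse all respondents.

Let $N+1$ be their number, and let $\mathbf X_c$ and $\mathbf y_c$ be their centered covariate matrix and response vector. Let $d$ be the mean covariate vector of all units minus that of the respondents. Put
$$\mathbf H=\frac{\mathbf X_c\mathbf X_c^\top-(p+N)I}{\sqrt{Np}},\qquad \mathbf r_0=0,\quad \mathbf r_1=\mathbf y_c,\quad \mathbf r_{t+1}=\mathbf H\mathbf r_t-\mathbf r_{t-1}.$$
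Up to a scaling and a shift, $\mathbf H$ averages the $p$ univariate linear smoothers. For a real polynomial $Q(\xi)=1+\sum_{t\ge1}q_t\xi^t$, define
$$\hat\mu_Q=\bar y_1-\frac1{\sqrt{Np}}\sum_{t\ge1}q_t\,d^\top\mathbf X_c^\top\mathbf r_t . \tag{2.3}$$

## 3. Theoretical properties

Throughout, $p\ge2n$, with no upper bound on $p$. Let $0<\rho\le1$ and $\lambda=\rho\sqrt{np}$, and let $L\ge1$ be a constant. The minimax error over a class $\mathcal P$ is
$$\mathcal R_n(\mathcal P)=\inf\Big\{a>0:\ \text{some estimator }\hat\mu\text{ has }\sup_{P\in\mathcal P}P(|\hat\mu-\mu|>a)\le\tfrac14\Big\}.$$

**Condition 1:** The variables $x_1,\ldots,x_p,y,\delta$ are mutually independent given $U$. Moreover, $\Pr(\delta=1\mid U)>0$ almost surely, $\pi_1\ge1/L$, and $\mathbb Ey^4\le L$.

**Condition 2:** For every $j$, $\mathbb E(\|e_j\|^2\mid U)\le L$ and $\mathbb E\|f_j\|^2\le Lp\rho/\sqrt n$. In addition, $\mathbb E\big(p^{-1}\sum_j\|f_j\|^2\big)^2\le L\rho^2$.

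**Condition 3:** The function $m$ is a sum of at most $r$ eigenfunctions of $T$ with eigenvalues at least $\rho$.

**Condition 4:** The vector $U$ has dimension at most $r_n$, with $\mathbb E_1U=0$, $\mathrm{Cov}_1(U)=I$, and $\mathbb E(v^\top U)^4\le L$ for all unit vectors $v$. The function $\mathbb E(y\mid U)$ is affine, and $X\mid U\sim N(\mu_X+\Theta U,I_p)$. All eigenvalues of $\sqrt{n\pi_1/p}\;\Theta^\top\Theta$ lie in $[\lambda_*,L]$.

Condition 2 says that the average signal is at most of order $\rho$ and that no covariate dominates. Its first requirement holds for every bounded kernel if $L$ is large enough.

In a model with $r+1$ latent classes, Condition 3 holds for arbitrary response laws, provided $T\succeq\rho$ on centered functions. With the linear kernel, it also holds in a linear $r$-factor model in which $\mathrm{Cov}_1(U)\Theta^\top\Theta/p$ has eigenvalues at least $\rho$. The operator $T$ itself may have infinite rank.

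Condition 4 is used only in Theorem 3.3. It measures strength as $\lambda$ does, with $n$ replaced by the expected number of respondents. None of the conditions imposes sparsity or a model for the selection probability.

**Theorem 3.1.** *Under Conditions 1–3, there is a constant $C$, depending only on $r$ and $L$, such that Algorithm 1 satisfies, for every $u\ge1$,*
$$\Pr\Big\{|\hat\mu-\mu|>Cu\,n^{-1/2}(1+1/\lambda)^{2r}\Big\}\le u^{-2}+Ce^{-n/C}.$$

Below the threshold, each latent direction costs a factor of order $\lambda^{-2}$. The next theorem shows that this cost is unavoidable.

**Theorem 3.2.** *Fix $r\ge1$, and let $L$ be sufficiently large in terms of $r$. Let $\mathcal P$ be the class defined by Conditions 1–3 with the linear kernel. For all sufficiently large $n$, uniformly in $p\ge2n$ and $0<\rho\le1$,*
$$\mathcal R_n(\mathcal P)\asymp\min\big\{1,\ n^{-1/2}(1+1/\lambda)^{2r}\big\}.$$
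*The lower bound holds already for linear $r$-factor models in which $(U,X,y)$ is Gaussian and the covariate noise has known unit variance.*

Consider the range $n^{-1/(4r)}\ll\lambda\ll1$. With the random loadings used in the proof, the law of the covariate matrix converges in total variation to that of pure noise; see (A.5). The complete-case mean can have a bias of constant order in these models. Algorithm 1 nevertheless uses the covariates to remove it.

**Remark 3.1.** If it is known that $\lambda\le1$, the value of $\rho$ is not needed. In Step 2, replace $\bar\rho$ by $(np)^{-1/2}$ and allow all $\hat\rho_k\in(0,1]$. Among the fits with discrepancy at most $n^{-1/2}\log n$, take one whose smallest $\hat\rho_k$ is at least half the supremum of its possible values. By Lemma A.1, the truth is such a fit with probability tending to one, and then $\min_k\hat\rho_k\ge\rho/2$. The proof of Theorem 3.1 gives the same rate with an extra factor $\log n$.

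**Theorem 3.3.** *Fix $\lambda_*\in(0,1]$ and $L\ge10$. Suppose that $r_n/\log n\to\infty$ and $r_n=n^{o(1)}$, and let $\mathcal G$ be the class defined by Conditions 1 and 4. For every sequence $p\ge2n$,*
$$\mathcal R_n(\mathcal G)=n^{-\frac2\pi\arctan\sqrt{\lambda_*}+o(1)} .$$
*For each $\gamma>0$ there is a polynomial $Q$ of degree $O(\log n)$, depending only on $(n,\lambda_*,L,\gamma)$, such that*
$$\sup_{P\in\mathcal G}P\Big(|\hat\mu_Q-\mu|>n^{-\frac2\pi\arctan\sqrt{\lambda_*}+\gamma}\Big)\to0 .$$

For example, $\lambda_*=1/3$ gives the rate $n^{-1/3+o(1)}$. The exponent comes from analytic continuation. Roughly, the filter $Q$ has stochastic error $n^{-1/2}\sup_{|\xi|\le1}|Q|$ and bias $\sup_{[\lambda_*,L]}|Q|$, and it must equal one at the origin. The best compromise is governed by harmonic measure in a slit disc.

## 4. Conclusions

Averages of univariate smoothers can correct latent selection bias in ultrahigh dimension, provided they are iterated and extrapolated. Under the stated conditions they attain the minimax rate for a fixed number of latent directions, and the minimax exponent for a slowly growing number. In the first case, root-$n$ estimation does not require the covariates alone to reveal the latent variable. In the second, a polynomial rate survives at every fixed positive strength.

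## 5. Discussion and future work

Our results concern the response mean, and do not address the sparse prediction problem of [5]. Conditional independence of the covariates is essential to the proofs. The lower bound of Theorem 3.2 uses Gaussian factors, so subclasses such as latent class models may allow faster rates.

Theorem 3.3 assumes Gaussian noise of known variance, and its lower bound uses response rates close to one. If the response rate is fixed at a smaller value, the covariates of the nonrespondents may improve the exponent. Limit distributions and finite-sample performance remain to be studied.

## Appendix

For matrices and operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We use two standard Gaussian facts.

- If $\mathsf Q=N(0,\Sigma)$ and $d\mathsf P/d\mathsf Q\propto e^{-V}$, then $\mathrm{KL}(\mathsf P\|\mathsf Q)\le\frac12\mathbb E_{\mathsf P}(\nabla V^\top\Sigma\nabla V)$. For any $\mathsf P$, $W_2^2(\mathsf P,\mathsf Q)\le2\|\Sigma\|\,\mathrm{KL}(\mathsf P\|\mathsf Q)$. These are the logarithmic Sobolev and Talagrand inequalities [24].
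- For $N\le p$, the singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt N+u$ of $\sqrt p$, except with probability $2e^{-u^2/2}$ [25].

**Lemma A.1.** *Assume Conditions 1 and 2. Let $\mathcal E$ be the event that every fold has at least $\max[2,\,n/\{4L(t_0+1)\}]$ respondents. There is $C=C(t_0,L)$ such that $\Pr(\mathcal E^c)\le Ce^{-n/C}$ and*
$$\mathbb E\{(\hat M_t-M_t)^2\mathbf 1_{\mathcal E}\}\le C\bar\rho^{\,2t}/n,\qquad 1\le t\le t_0 .$$

*Proof of Lemma A.1.* The first claim is Chernoff's bound. Put $A=p\rho$ and $J=p\bar\rho=A+\sqrt{p/n}$, so that $A\le p$, $1+A\le J$ and $p/n\le J^2$.

Stack the $\phi(x_j)$, $f_j$ and $e_j$ into vectors $\Phi$, $f$ and $e$, and set
$$a=\mathbb Ef,\qquad b=\mathbb E_1(fm),\qquad S=\mathbb E_1(f\otimes f).$$
Since $\mathbb E_1\le L\,\mathbb E$ on nonnegative variables, $\|a\|^2$, $\|b\|^2$ and $\|S\|$ are at most $CA$. Also $p^tM_t=\langle a,S^{t-1}b\rangle$.

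Let a superscript $\circ$ denote deletion of the $p$ diagonal blocks. Condition 2 gives $\|S-S^\circ\|\le CA/\sqrt n$, so
$$|p^tM_t-\langle a,(S^\circ)^{t-1}b\rangle|\le CA^t/\sqrt n. \tag{A.1}$$
By Condition 1, $\mathrm{Cov}_1(\Phi,y)=b$ and $\mathrm{Cov}_1(\Phi)^\circ=S^\circ$.

Let $v_1$ be the sample covariance of $\Phi$ and $y$ on $\mathcal I_1$. Let $\hat S_t$ be the sample covariance of $\Phi$ on $\mathcal I_t$, and put $v_t=\hat S_t^\circ v_{t-1}$ for $t\ge2$. Then (2.2) gives $p^t\hat M_t=\langle\hat a,v_t\rangle$, where $\hat a$ is the mean of $\Phi$ over fold 0 minus its mean over $\mathcal I_0$.

Condition on the indicators $\delta_i$ in folds $1,\ldots,t_0$, with counts as in $\mathcal E$. For a random vector $v$, define
$$\alpha(v)=\mathbb E\|v\|^2,\qquad\beta(v)=\sup_{\|u\|=1}\mathbb E\langle u,v\rangle^2,\qquad\mathsf N(v)=\alpha(v)+A\beta(v).$$
Let $D=\tilde f+\tilde e$ be the difference between the vectors $\Phi$ of two independent respondents, split into signal and noise. Given the two latent variables, the $\tilde e_j$ are independent and centered, with bounded second moments. We claim that, for $v$ independent of $D$,
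$$\alpha\{(D\otimes D)^\circ v\}\le Cp\,\mathsf N(v),\qquad\beta\{(D\otimes D)^\circ v\}\le CJ\,\mathsf N(v). \tag{A.2}$$

Block $j$ of $(D\otimes D)^\circ v$ is $D_j\sum_{l\ne j}\langle D_l,v_l\rangle$. Given the latent variables, its two factors are independent, so its second moment is at most
$$C(1+\|\tilde f_j\|^2)\{\alpha(v)+\|\tilde f\|^2\beta(v)\}.$$
Summing over $j$ and using $\mathbb E\|\tilde f\|^4\le CA^2$ gives the first bound.

For the second, take a unit vector $u$ and expand $\sum_{j\ne l}\langle u_j,D_j\rangle\langle D_l,v_l\rangle$ into its signal–signal, noise–signal, signal–noise and noise–noise parts. Given the latent variables, their second moments are at most
$$\|\tilde f\|^4\beta(v),\qquad C\|\tilde f\|^2\beta(v),\qquad C\|\tilde f\|^2\alpha(v),\qquad C\alpha(v).$$
The expected sum is at most $C(1+A)\mathsf N(v)$, which proves (A.2).

A sample covariance is an average, over all pairings of the sample, of means of independent copies of $D\otimes D/2$. By Jensen's inequality and (A.2), the error $\zeta_t=v_t-S^\circ v_{t-1}$ therefore satisfies
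$$\alpha(\zeta_t)\le C(p/n)\,\mathsf N(v_{t-1}),\qquad\beta(\zeta_t)\le C(J/n)\,\mathsf N(v_{t-1}).$$
The same bounds hold for $\zeta_1=v_1-b$ with $\mathsf N(v_0)$ replaced by 1. Indeed, if $\tilde y$ is the difference of the two responses, then $\mathbb E\|D\|^2\tilde y^2\le Cp$ and $\mathbb E\langle u,D\rangle^2\tilde y^2\le CJ$.

Since $\mathsf N(b)\le CJ^2$ and $\|S^\circ\|\le CJ$, induction gives $\mathsf N(v_t)\le CJ^{2t}$ and $\beta(\zeta_t)\le CJ^{2t-1}/n$. From $v_t-(S^\circ)^{t-1}b=\sum_{l\le t}(S^\circ)^{t-l}\zeta_l$, we obtain
$$\mathbb E\langle a,v_t-(S^\circ)^{t-1}b\rangle^2\le CJ^{2t}/n .$$

Finally, $\hat a-a$ is the difference of two centered sample means from fold 0, which is independent of $v_t$. On the event that $|\mathcal I_0|$ is as in $\mathcal E$, each contributes at most $C\mathsf N(v_t)/n$ to the second moment of $\langle\hat a-a,v_t\rangle$. Combining these bounds with (A.1) and dividing by $p^{2t}$ proves the lemma. □

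*Proof of Theorem 3.1.* Let $Z=\max_{1\le t\le2r}\bar\rho^{\,-t}|\hat M_t-M_t|$ and $M'_t=\sum_k\hat h_k\hat\rho_k^t$. The true parameters in (2.1), padded with zero weights if necessary, are admissible in Step 2. Hence
$$|M_t'-M_t|\le\bar\rho^{\,t}(2Z+n^{-1/2}),\qquad 1\le t\le 2r .$$
The polynomial
$$\sum_{t=0}^{2r}q_t\xi^t=\prod_{k=1}^r(1-\xi/\rho_k)(1-\xi/\hat\rho_k)$$
vanishes at every $\rho_k$ and $\hat\rho_k$, so $\sum_{t=0}^{2r}q_t(M'_t-M_t)=0$. It has $q_0=1$ and $|q_t|\le\binom{2r}t\rho^{-t}$. Therefore
$$\Big|\sum_k\hat h_k-\Delta\Big|\le(1+\bar\rho/\rho)^{2r}(2Z+n^{-1/2}).$$
Now $\bar\rho/\rho=1+1/\lambda$. Lemma A.1 and Chebyshev's inequality, applied also to $\bar y_1-\mathbb E_1y$, complete the proof. □

**Models for the lower bounds.** Choose $\xi_1,\ldots,\xi_r\in(0,1)$, a vector $c\in\mathbb R^r$ with $\|c\|^2\le1/2$, and $\eta\in(0,1]$. Let $\nu$ be the measure with mass $c_k^2$ at $\xi_k$. In this construction, put $\rho_k=\xi_k/\sqrt{np}$ and $s^2=1-\|c\|^2$. Draw the rows of $\Theta$ independently from $N\{0,\mathrm{diag}(\rho_k)\}$. Given $\Theta$, let
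$$U\sim N(0,I_r),\qquad X\mid U\sim N(\Theta U,I_p),\qquad w\mid U,X\sim N(c^\top U,s^2).$$
Declare a unit a respondent with probability $\exp\{-\eta(w-1)^2/2\}$, and record $w$ as its response.

The law of $w$ given $U$ and response is
$$N\Big(\frac{c^\top U+\eta s^2}{1+\eta s^2},\ \frac{s^2}{1+\eta s^2}\Big).$$
Hence the same observed data arise when $y\mid U$ has this law and $X,y,\delta$ are independent given $U$, with $\Pr(\delta=1\mid U)$ unchanged. In that latently ignorable model $(U,X,y)$ is Gaussian, $\mathbb Ey^4\le10$, and
$$\mu=\frac{\eta s^2}{1+\eta s^2},\qquad\pi_1\ge e^{-\eta},\qquad\mathbb E_1U=\frac{\eta c}{1+\eta},\qquad\mathrm{Cov}_1(U)=I-\frac{\eta\,cc^\top}{1+\eta}. \tag{A.3}$$

Let $\mathbf X$ and $\mathbf w$ collect the $n$ values of $X$ and $w$, and let $P$ be their joint law with $\Theta$ integrated out. Primes refer to a second choice of the $\xi_k$ and $c$, with the same $r$ and $\eta$. The observed data are obtained from $(\mathbf X,\mathbf w)$ by the same randomization under both choices.

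Suppose that $\mathrm{TV}(P,P')\le1/3$ and that, under both priors, the model belongs to a class $\mathcal P$ with probability tending to one. Condition the priors on membership. Le Cam's two-point argument and (A.3) then give, for large $n$,
$$\mathcal R_n(\mathcal P)\ge\frac{|\mu-\mu'|}2\ge\frac\eta8\,\Big|\int d(\nu-\nu')\Big| . \tag{A.4}$$

To bound the total variation distance, put $\epsilon=\sqrt{n/p}$ and
$$\mathbf H=\frac{\mathbf X\mathbf X^\top-(p+n)I}{\sqrt{np}},\qquad\Xi(\xi,\zeta)=\frac{1+\epsilon\xi}{1+\xi^2-\xi\zeta}.$$

**Lemma A.2.** *Let $r\le n$, $\zeta_0>0$ and $\kappa\ge1$. Suppose that $1+\xi^2-\xi\zeta_0\ge2/\kappa$ at all the points $\xi_k$ and $\xi'_k$. With $\mathcal F=\{\|\mathbf H\|\le\zeta_0\}$ and an absolute constant $C$,*
$$\begin{aligned}\mathrm{TV}(P,P')\le{}&\mathrm{TV}(P_{\mathbf X},P'_{\mathbf X})+P(\mathcal F^c)+P'(\mathcal F^c)+C\kappa r(\|c\|+\|c'\|)\\&+\sqrt n\sup_{|\zeta|\le\zeta_0}\Big|\int\{\Xi(\xi,\zeta)-1\}\,d(\nu-\nu')(\xi)\Big| ,\end{aligned}$$
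*where $P_{\mathbf X}$ is the marginal law of $\mathbf X$ and $\zeta$ is real.*

*Proof of Lemma A.2.* Write $\mathbf X=\mathbf U\Theta^\top+\mathbf Z$, with columns $\mathbf u_k$ of $\mathbf U$ and $\theta_k$ of $\Theta$. Put
$$D_U=\mathbf U^\top\mathbf U-nI,\qquad D_\Theta=\Theta^\top\Theta-p\,\mathrm{diag}(\rho_k),\qquad V=\tfrac12\mathrm{tr}(D_UD_\Theta).$$
Expanding $\|\mathbf X-\mathbf U\Theta^\top\|_F^2$ shows that the posterior density of $(\mathbf U,\Theta)$ given $\mathbf X$ is proportional to
$$e^{-V}\prod_{k=1}^r\exp\Big\{\mathbf u_k^\top\mathbf X\theta_k-\frac{1+p\rho_k}2\|\mathbf u_k\|^2-\frac{n+1/\rho_k}2\|\theta_k\|^2\Big\}.$$

On $\mathcal F$, the product defines a Gaussian law $\mathsf Q$ with independent pairs $(\mathbf u_k,\theta_k)$. To see this, put $\beta_k=\rho_k/(1+n\rho_k)\le(np)^{-1/2}$ and complete the square. Under $\mathsf Q$,
$$\theta_k\mid\mathbf u_k\sim N(\beta_k\mathbf X^\top\mathbf u_k,\beta_kI),\qquad\mathbf u_k\sim N\{0,\Xi(\xi_k,\mathbf H)\},$$
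and $0\prec\Xi(\xi_k,\mathbf H)\preceq\kappa I$. For fixed vectors $g_1$ and $g_2$, it follows that
$$\mathrm{Var}_{\mathsf Q}(g_1^\top\mathbf u_k+g_2^\top\theta_k)\le\kappa\|g_1+\beta_k\mathbf Xg_2\|^2+\beta_k\|g_2\|^2 .$$

The gradients of $V$ are $\mathbf UD_\Theta$ and $\Theta D_U$. Apply the logarithmic Sobolev inequality and average over $\mathbf X$. The divergence $\mathrm{KL}$ of the posterior from $\mathsf Q$ satisfies
$$\mathbb E(\mathrm{KL}\cdot\mathbf 1_{\mathcal F})\le\kappa\,\mathbb E\|\mathbf UD_\Theta\|_F^2+\frac\kappa{np}\mathbb E\|\mathbf X\Theta D_U\|_F^2+\frac1{\sqrt{np}}\mathbb E\|\Theta D_U\|_F^2 .$$
The expectations on the right are under the original law, in which $\mathbf U$, $\Theta$ and $\mathbf Z$ are independent. Gaussian moments give
$$\mathbb E\|\mathbf UD_\Theta\|_F^2\le2r^2,\qquad\mathbb E\|\Theta D_U\|_F^2\le2r^2\sqrt{np},\qquad\mathbb E\|\mathbf Z\Theta D_U\|_F^2\le2r^2n\sqrt{np},$$
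$$\mathbb E\|\mathbf U\Theta^\top\Theta D_U\|_F^2\le\mathbb E\|\Theta\|^4\;\mathbb E(\|\mathbf U\|^2\|D_U\|_F^2)\le C(p/n)\,r^2n^2 .$$
Thus $\mathbb E(\mathrm{KL}\cdot\mathbf 1_{\mathcal F})\le C\kappa r^2$.

By Talagrand's inequality for the marginal law of $\mathbf U$, we can couple a posterior draw $\mathbf U$ with a draw $\mathbf U^*$ from $\mathsf Q$ so that $\mathbb E(\|\mathbf U-\mathbf U^*\|_F\mathbf 1_{\mathcal F})\le C\kappa r$. Given $(\mathbf U,\mathbf X)$, the law of $\mathbf w$ is $N(\mathbf Uc,s^2I)$. Its total variation distance from $N(\mathbf U^*c,s^2I)$ is at most $\|c\|\,\|\mathbf U-\mathbf U^*\|_F$.

At a total cost of $P(\mathcal F^c)+C\kappa r\|c\|$, we may therefore replace the law of $\mathbf w$ given $\mathbf X$ by $N(0,I)$ off $\mathcal F$ and by $N(0,\Sigma_\nu)$ on $\mathcal F$, where
$$\Sigma_\nu=s^2I+\sum_kc_k^2\,\Xi(\xi_k,\mathbf H)=I+\int\{\Xi(\xi,\mathbf H)-I\}\,d\nu(\xi).$$
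Do the same for $P'$. Since $\Sigma_\nu,\Sigma_{\nu'}\succeq I/2$, the symmetrized divergence between the two normal laws is at most $2\|\Sigma_\nu-\Sigma_{\nu'}\|_F^2$. By Pinsker's inequality, their total variation distance is at most $\|\Sigma_\nu-\Sigma_{\nu'}\|_F$. This is bounded by the last term of the lemma. □

*Proof of Theorem 3.2.* The upper bound follows from Theorem 3.1 and $|\mu|\le L^{1/4}$.

Taking $y\sim N(\mu,1)$ independent of everything else gives a lower bound of order $n^{-1/2}$. It remains to treat $\lambda\le\lambda_0$, where $\lambda_0\le1/64$ is a small constant depending on $r$. Constants below depend only on $r$.

Take $\eta=1$ and $h>0$. Consider the signed measure with mass
$$h\,\frac{(-1)^i\binom{2r-1}{i-1}}{1+i/(2r)}\quad\text{at the point}\quad4\lambda\Big(1+\frac i{2r}\Big),\qquad i=1,\ldots,2r .$$
Let $\nu$ and $\nu'$ be its positive and negative parts. Each has $r$ atoms and mass at most $Ch$. A finite difference of order $2r-1$ annihilates polynomials of degree at most $2r-2$, and it does not vanish on $1/\xi$. Hence
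$$\int\xi^t\,d(\nu-\nu')=0\quad(1\le t\le2r-1),\qquad\Big|\int d(\nu-\nu')\Big|\ge h/C .$$

*Membership.* All $\rho_k$ lie in $[4\rho,8\rho]$. With probability tending to one, $2\rho I\preceq\Theta^\top\Theta/p\preceq16\rho I$, and every row of $\Theta$ has squared norm at most $C\rho\log p$. The operator $T$ preserves the centered linear functions of $U$, which include $m$. On that space its eigenvalues are those of $\mathrm{Cov}_1(U)\Theta^\top\Theta/p$, which are at least $\rho$ by (A.3). Thus Conditions 1–3 hold for large $L$.

*The law of $\mathbf X$.* Let $P_0$ be the law of a standard Gaussian matrix. Given $\mathbf U$, the columns of $\mathbf X$ are independent $N(0,I+\mathbf A)$, where $\mathbf A=\mathbf U\,\mathrm{diag}(\rho_k)\mathbf U^\top$. Restrict to $\|\mathbf U\|^2\le4n$, an event of probability $1-o(1)$ on which $\|\mathbf A\|\le1/2$.

For two such matrices $\mathbf U$ and $\tilde{\mathbf U}$, the $P_0$-expectation of the product of their likelihood ratios is
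$$\det(I-\mathbf A\tilde{\mathbf A})^{-p/2}\le\exp\{p\,\mathrm{tr}(\mathbf A\tilde{\mathbf A})\}\le\exp\{64\lambda^2\|\mathbf U^\top\tilde{\mathbf U}\|_F^2/n\}.$$
The mean of the last expression over a standard Gaussian $\tilde{\mathbf U}$ is at most $(1-512\lambda^2)^{-r^2/2}$. The $\chi^2$ bound on total variation now gives
$$\mathrm{TV}(P_{\mathbf X},P_0)\le C\lambda+o(1), \tag{A.5}$$
and the same holds for $P'_{\mathbf X}$. Take $\zeta_0=3$. Since $P_0(\mathcal F^c)\to0$, the first three terms in Lemma A.2 sum to at most $C\lambda+o(1)$.

*Conclusion.* For $|\zeta|\le3$, the function $\Xi(\cdot,\zeta)-1$ vanishes at zero, and it is analytic and uniformly bounded on $|\xi|\le1/4$. Its Taylor remainder after degree $2r-1$ is at most $C\lambda^{2r}$ on $[0,8\lambda]$. Lemma A.2 with $\kappa=4$ gives
$$\mathrm{TV}(P,P')\le C\big(\lambda_0+\sqrt h+\sqrt n\,h\lambda^{2r}\big)+o(1).$$
Choose $h=h_0\min(1,n^{-1/2}\lambda^{-2r})$, with $h_0$ and $\lambda_0$ small. The right side is then at most $1/3$, and (A.4) proves the theorem. □

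In the next lemma and in the proof of Theorem 3.3, $O(\tau)$ denotes a term whose norm is at most $N^{-1/2+o(1)}$.

**Lemma A.3.** *Let $N\to\infty$, $p\ge2N$, $r=N^{o(1)}$ and $\epsilon=\sqrt{N/p}$. Let $\mathbf U\in\mathbb R^{N\times r}$, $\mathbf y\in\mathbb R^N$ and $\Theta\in\mathbb R^{p\times r}$ be nonrandom, with*
$$\mathbf U^\top\mathbf U/N=I+O(\tau),\qquad\mathbf U^\top\mathbf y/N=b+O(\tau),\qquad\|\mathbf y\|^2=O(N).$$
*Suppose that $\Lambda=\epsilon\,\Theta^\top\Theta$ is bounded. For a standard Gaussian matrix $\mathbf Z$, put*
$$\mathbf X=\mathbf U\Theta^\top+\mathbf Z,\qquad\mathbf H=\frac{\mathbf X\mathbf X^\top-(p+N)I}{\sqrt{Np}},\qquad G(z)=\{(1+z^2)I-z\mathbf H\}^{-1}.$$
*Fix $\vartheta\in(0,1)$. With probability tending to one, $\|\mathbf H\|\le C$, and the following holds for all complex $z$ with $|z|\le1-\vartheta$ and $\|(I-z\Lambda)^{-1}\|\le1/\vartheta$: the inverse $G(z)$ exists, $\|G(z)\|\le C$, and*
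$$\frac{\Theta^\top\mathbf X^\top G(z)\mathbf y}{\sqrt{Np}}=\Lambda(I-z\Lambda)^{-1}b+O(\tau). \tag{A.6}$$
*In particular, if $\|\Lambda\|\le1$, then $\|\mathbf H\|\le2+o_p(1)$.*

*Proof of Lemma A.3.* Rotate $\mathbb R^p$ so that the first $r$ rows of $\Theta$ form $(\Theta^\top\Theta)^{1/2}$ and the others vanish. Split $\mathbf Z=(\mathbf Z_1,\mathbf Z_2)$ accordingly. Then $\mathbf H=BB^\top+W$ and $\mathbf X\Theta/\sqrt p=B\Lambda^{1/2}$, where
$$B=\frac{\mathbf U\Lambda^{1/2}+\sqrt\epsilon\,\mathbf Z_1}{\sqrt N},\qquad W=\frac{\mathbf Z_2\mathbf Z_2^\top-(p+N)I}{\sqrt{Np}}.$$
With probability tending to one,
$$B^\top B=\Lambda+\epsilon I+O(\tau),\qquad B^\top\mathbf y/\sqrt N=\Lambda^{1/2}b+O(\tau),\qquad\|W\|\le2+o(1).$$
For $\zeta\in[-2,2]$ we have $|1+z^2-z\zeta|\ge(1-|z|)^2$. Thus $G_0(z)=\{(1+z^2)I-zW\}^{-1}$ is uniformly bounded on $|z|\le1-\vartheta$.

We use Householder bidiagonalization [26]. After a rotation fixing the first basis vector $\mathbf e_1$, the matrix $\mathbf Z_2\mathbf Z_2^\top$ equals $\mathsf B\mathsf B^\top$. Here $\mathsf B$ is lower bidiagonal, with $\mathsf B_{ii}\sim\chi_{p-r-i+1}$ and $\mathsf B_{i+1,i}\sim\chi_{N-i}$. In this basis $W$ is tridiagonal.

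Let $k=\lceil\log^2N\rceil$. Outside an event of probability $N^{-10}$, the entries in the first $k+1$ rows satisfy
$$W_{11}=-\epsilon+O(\tau),\qquad W_{ii}=O(\tau)\ \ (i\ge2),\qquad W_{i,i+1}=1+O(\tau).$$
For $v=(1,z,\ldots,z^{k-1},0,\ldots,0)^\top$, it follows that
$$\{(1+z^2)I-zW\}v=(1+\epsilon z)\mathbf e_1+O(\tau).$$
Hence $\mathbf e_1^\top G_0(z)\mathbf e_1=(1+\epsilon z)^{-1}+O(\tau)$, uniformly on $|z|\le1-\vartheta$.

The matrix $W$ is orthogonally invariant and independent of $B$. By polarization and a union bound over $O(r^2)$ vectors, the compression of $G_0(z)$ to the span of $\mathbf y$ and the columns of $B$ is $(1+\epsilon z)^{-1}I+O(\tau)$. Therefore
$$I-zB^\top G_0B=\frac{I-z\Lambda}{1+\epsilon z}+O(\tau),\qquad\frac{B^\top G_0\mathbf y}{\sqrt N}=\frac{\Lambda^{1/2}b}{1+\epsilon z}+O(\tau).$$
For the stated $z$, the first matrix has a bounded inverse. Woodbury's formula shows that $G$ exists and is bounded, and that $B^\top G=(I-zB^\top G_0B)^{-1}B^\top G_0$. This gives (A.6).

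If $\|\Lambda\|\le1$, every $z$ with $|z|\le1-\vartheta$ is admissible, so no corresponding value $z+1/z$ is an eigenvalue of $\mathbf H$. As $\vartheta$ is arbitrary, the last claim follows. □

Let $\mathbb D$ be the open unit disc. For $0<a<1$, the harmonic measure at zero of the unit circle in $\mathbb D\setminus[a,1)$ is
$$\omega(a)=\frac4\pi\arctan\sqrt a .$$
Indeed, put $s=(1-\xi)/(1+\xi)$ and $s_0=(1-a)/(1+a)$. The map $\xi\mapsto\sqrt{s^2-s_0^2}$ sends this domain to the right half-plane, the slit to $[-is_0,is_0]$, and zero to $\sqrt{1-s_0^2}$. The slit thus has harmonic measure $(2/\pi)\arcsin s_0=1-\omega(a)$. The harmonic measure at zero of $[a,a']$ in $\mathbb D\setminus[a,a']$ increases to this value as $a'\uparrow1$.

**Lemma A.4.** *Let $0<a<1<L'$, $\gamma>0$ and $\mathcal K=\overline{\mathbb D}\cup[1,L']$. There are $h>0$ and a real polynomial $Q_0$ with $Q_0(0)=1$ such that*
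$$|Q_0|<e^{h\{1-\omega(a)+\gamma\}}\ \text{ on }\mathcal K,\qquad|Q_0|<e^{-h\{\omega(a)-\gamma\}}\ \text{ on }[a,L'].$$

*Proof of Lemma A.4.* Take an integer $l>8/\gamma$ and put
$$\psi(\xi)=\frac2l\Big\{1+2\sum_{j=1}^{l-1}(1-j/l)\xi^j\Big\}.$$
Positivity of the Fejér kernel gives $\mathrm{Re}\,\psi\ge0$ on $\overline{\mathbb D}$. Also $\psi(0)<\gamma/4$ and $\psi(1)=2$. Choose $a'\in(a,1)$ with $\psi\ge1$ on $[a',1]$, and let $E=[a,a']$.

Let $u$ be the harmonic measure of $E$ in $\mathbb D\setminus E$, extended by 1 on $E$. It is continuous and superharmonic, and it vanishes on the circle. By the Riesz decomposition [27],
$$u(\xi)=\int\log\Big|\frac{1-t\xi}{\xi-t}\Big|\,d\sigma(t)$$
for a finite positive measure $\sigma$ on $E$.

Let $B_k$ be Blaschke products with $k$ zeros in $E$, whose empirical distributions converge to $\sigma/\sigma(E)$. With $h=k/\sigma(E)$, we have $h^{-1}\log|B_k|\to-u$ locally uniformly in $\mathbb D\setminus E$. Recall that $u(0)\le1-\omega(a)$, and apply the maximum principle on a curve closely surrounding $E$. For large $k$, this gives
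$$|B_k(0)|\ge e^{-h\{1-\omega(a)+\gamma/4\}},\qquad\sup_E|B_k|\le e^{-h(1-\gamma/4)}.$$

Let $g=B_ke^{-h\psi}$ on $\overline{\mathbb D}$, extended by the constant $g(1)$ on $[1,L']$. Then $|g|\le1$ on $\mathcal K$ and $|g|\le e^{-h(1-\gamma/4)}$ on $[a,L']$, while $|g(0)|\ge e^{-h\{1-\omega(a)+\gamma/2\}}$. So $g/g(0)$ satisfies both inequalities strictly.

The complement of $\mathcal K$ is connected. By Mergelyan's theorem, $g/g(0)$ is a uniform limit of polynomials on $\mathcal K$. Taking real parts of the coefficients and dividing by the value at zero gives $Q_0$. □

*Proof of Theorem 3.3.*

*Upper bound.* Consider any sequence of models in $\mathcal G$. Write $\mathbb E(y\mid U)=\mathbb E_1y+b^\top U$ and $a=\mathbb EU$. Then $\Delta=a^\top b$, and $\|a\|$ and $\|b\|$ are bounded.

Condition on all $(U_i,y_i,\delta_i)$. Express the centered respondent data in an orthonormal basis of the complement of the constant vector. They then have the form $(\mathbf X,\mathbf y)$ of Lemma A.3. By Chebyshev's inequality and the fourth moment bounds, its hypotheses hold with probability tending to one, and $N/(n\pi_1)\to1$ in probability. For any fixed $a_0\in(0,\lambda_*)$, the spectrum of $\Lambda$ therefore lies in $[a_0,2L]$ with probability tending to one.

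Moreover, $d=\Theta\hat a+\bar e$. Here $\hat a=a+O(\tau)$ is the corresponding difference of sample means of $U$. The vector $\bar e$ is centered Gaussian with covariance at most $I/N$, and it is independent of $\mathbf X$.

Take $Q_0$ and $h$ from Lemma A.4 for the interval $[a_0,2L]$, and write $\omega=\omega(a_0)$. By continuity, the first bound of that lemma also holds on the boundary $\mathcal C$ of a small fixed neighborhood of $\mathcal K$. Put $Q=Q_0^\ell$ with $\ell=\lceil(\log n)/(2h)\rceil$. Then
$$\sup_{\mathcal C}|Q|\le Cn^{(1-\omega+\gamma)/2},\qquad\sup_{[a_0,2L]}|Q|\le Cn^{-(\omega-\gamma)/2}. \tag{A.7}$$

The recursion of Section 2.4 gives $\sum_{t\ge1}\mathbf r_tz^{t-1}=G(z)\mathbf y$ for small $z$. For a suitable fixed $\vartheta$, Lemma A.3 applies to $z=1/\xi$ whenever $\xi$ is on or outside $\mathcal C$. Deforming a large circle to $\mathcal C$ yields
$$\mathbf v:=\sum_{t\ge1}q_t\mathbf r_t=\frac1{2\pi i}\oint_{\mathcal C}Q(\xi)\,\xi^{-2}G(1/\xi)\mathbf y\,d\xi .$$
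Hence $\|\mathbf v\|\le C\sqrt N\sup_{\mathcal C}|Q|$. Integrating (A.6) in the same way gives
$$\frac{\Theta^\top\mathbf X^\top\mathbf v}{\sqrt{Np}}=\{Q(\Lambda)-I\}b+O(\tau)\sup_{\mathcal C}|Q| .$$

Since $\|\mathbf X\|^2\le Cp$, the term $\bar e^\top\mathbf X^\top\mathbf v/\sqrt{Np}$ has conditional standard deviation at most $CN^{-1/2}\sup_{\mathcal C}|Q|$. Substituting into (2.3), we obtain with probability tending to one
$$\hat\mu_Q-\mu=-a^\top Q(\Lambda)b+O(\tau)\sup_{\mathcal C}|Q| .$$
By (A.7), this is at most $n^{-\omega/2+\gamma/2+o(1)}$ in absolute value. Taking $a_0$ close to $\lambda_*$ proves the upper bound.

*Lower bound.* For $\lambda_*=1$, take $y\sim N(\mu,1)$ independent of everything else. Now let $\lambda_*<1$ and $\gamma>0$.

Choose $\lambda_*<a_1<a_2<1$ so that the harmonic measure $\omega'$ at zero of the circle in $\mathbb D\setminus[a_1,a_2]$ is less than $\omega(\lambda_*)+\gamma$. Note that $\omega'<1$. Choose $R<1$ and $\eta\in(0,1]$ with $e^{-\eta/2}Ra_1>\lambda_*$, and let $E=[Ra_1,Ra_2]$.

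For $g$ analytic on $|\xi|\le R$, the two-constants theorem [27] states that $|g(0)|\le(\sup_{|\xi|=R}|g|)^{\omega'}(\sup_E|g|)^{1-\omega'}$. Thus
$$n^{-\omega'/2}|g(0)|\le\max\Big\{\sup_E|g|,\ n^{-1/2}\sup_{|\xi|=R}|g|\Big\}.$$
By the Hahn–Banach and Riesz representation theorems, there are complex measures $\sigma_1$ on $E$ and $\sigma_2$ on $|\xi|=R$, each of total variation at most one, such that for all these $g$,
$$n^{-\omega'/2}g(0)=\int g\,d\sigma_1+n^{-1/2}\int g\,d\sigma_2 .$$

Fix $\zeta_0\in(2,R+1/R)$. For real $|\zeta|\le\zeta_0$, the functions $g_\zeta=\Xi(\cdot,\zeta)-1$ are analytic and uniformly bounded on $|\xi|\le R$. They are real on $E$ and vanish at zero. The real part $\sigma$ of $\sigma_1$ therefore satisfies
$$\sigma(E)\ge n^{-\omega'/2}-n^{-1/2},\qquad\sup_{|\zeta|\le\zeta_0}\Big|\int g_\zeta\,d\sigma\Big|\le Cn^{-1/2}. \tag{A.8}$$

By Carathéodory's theorem, each of the positive and negative parts of $\sigma$ can be replaced by a positive measure on $E$ with at most $k+1$ atoms and the same moments of orders $0,\ldots,k$. The Taylor remainder of $g_\zeta$ after degree $k$ is $O(a_2^k)$ on $E$. Thus (A.8) persists for some $k=O(\log n)$.

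Let $\nu$ and $\nu'$ be these two atomic measures multiplied by $n^{-\gamma}$. In both models, take the points $\xi_k$ to be the union of the atoms, allowing zero entries in $c$ and $c'$. Then $r=O(\log n)$, so $r\le r_n$ for large $n$, and $P_{\mathbf X}=P'_{\mathbf X}$.

We have $\sqrt{n/p}\,\Theta^\top\Theta=\mathrm{diag}(\xi_k)+o_p(1)$ and $\|c\|,\|c'\|\to0$. By (A.3) and the choice of $\eta$, both models belong to $\mathcal G$ with probability tending to one, once $U$ is standardized among respondents.

Lemma A.3, applied with $N=n$ conditionally on $(\mathbf U,\Theta)$, gives $P(\mathcal F^c)=P'(\mathcal F^c)\to0$. Since $E\subset(0,Ra_2]$ and $\zeta_0<R+1/R$, Lemma A.2 applies with a constant $\kappa$. It yields
$$\mathrm{TV}(P,P')\le o(1)+Cn^{-\gamma/2}\log n+Cn^{-\gamma}\to0 .$$
By (A.4) and (A.8), $\mathcal R_n(\mathcal G)\ge n^{-\gamma-\omega'/2}/C$ for large $n$. Since $\gamma$ is arbitrary, the proof is complete. □
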